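# CONSISTENT SALIENCY ESTIMATES OF A RANDOM NETWORK RECOVER THE INPUT IMAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saliency methods are routinely validated by randomizing the weights of a network and checking that the saliency map turns into noise. The linearly estimated gradient (LEG) depends only on the network's predictions, and has been expected to pass this check for that reason. We ask what the LEG of a randomized convolutional network actually is. We prove that, for a deep and wide ReLU network, it is the input image multiplied by an explicit smooth mask. With $d$ random layers of $m$ channels and a dense output layer, the relative mean squared error is $O(d^{-1/3}+d^2/m)$, uniformly in the image size. This holds even though the plain gradient has exactly the covariance of white noise. With global average pooling, the mask is deterministic up to one scalar, so the normalized map forgets the weights. Under the correlated perturbations designed for LEG, the same statements hold for the edge map. The results extend to partial randomization and transfer to the LEG-TV estimator.

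## 1 INTRODUCTION

A saliency map is meant to describe a model. A standard test of this is the cascading randomization of Adebayo et al. (2018), in which trained weights are replaced by random ones, starting from the output layer. A method whose maps keep showing the picture is suspected of ignoring the model.

Most explanations of such failures blame the method. Nie et al. (2018) show that guided backpropagation recovers the image in a random three-layer network, whereas the true gradient is Gaussian noise. Sixt et al. (2020) trace the failure of modified backpropagation rules to matrix products that converge to rank one. Two arguments point to the model instead. Adebayo et al. (2018) show that the gradient of a one-layer sum-pooling network resembles an edge detector, and Binder et al. (2023) show that activation scales survive top-down randomization. Neither identifies the saliency map of a deep random network.

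Methods that average the true gradient, or fit a linear model to predictions, are generally considered safe. SmoothGrad (Smilkov et al., 2017) is listed as passing the check in the survey of Sarpong & Commey (2026), and Lin et al. (2023) report that removal-based attributions pass it. Mucsányi et al. (2023) remark, however, that randomized SmoothGrad maps look like noisy edge detectors.

Luo et al. (2021) allow the issue to be posed exactly, because they separate an estimand, LEG, from its consistent estimator, LEG-TV. They expect randomization to leave a flat local approximation, with unstructured artifacts that the total variation penalty removes, and they report estimates equal to zero. But maps are rescaled before display, and a consistent estimator eventually resolves even a faint signal. We therefore ask: *what is LEG-TV converging to when the network is random?*

Our answer has three parts.

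- We identify the estimand, with an error bound for finite depth and width that is uniform in the image size. Under full randomization it is the input times a smooth mask.
- We show that with a pooled output layer the map is asymptotically independent of all randomized weights, up to a scalar. This includes networks whose lower layers remain trained.
- We show that LEG-TV reproduces this map when the sample is large and the penalty small, and that a larger penalty can produce a blank map from the same model.

The proof builds on the known collapse of angles in deep ReLU networks (Cho & Saul, 2009; Tsuchida et al., 2018; Hayou et al., 2019a; Jakub & Nica, 2023), and on the diffusive shape of receptive fields (W. Luo et al., 2016). In wide fully connected networks, angles decay like $1/d$. Hayou et al. (2019b) treat convolutional networks under the assumption that first-layer covariances do not depend on position. Perturbed images violate that assumption, and we find that their angles decay like $d^{-2/3}$.

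Section 2 describes the model and Section 3 the limiting map. Section 4 states the results and Section 5 gives examples. Proofs are in the Appendix.

### 1.1 NOTATION

Pixels are indexed by $V=(\mathbb Z/p_1\mathbb Z)^2$, with $p_1\ge3$ and $p=p_1^2$. We write $|u-w|$ for the sup-distance on $V$, and $\operatorname{av}g=p^{-1}\sum_u g_u$. The symmetric matrix $P$ averages over $3\times3$ neighborhoods in $V$. The matrix $D$ takes differences along the edges of the ordinary $p_1\times p_1$ grid. The Euclidean norm is $\|\cdot\|$. The product $\odot$, and powers and quotients of vectors, are entrywise.

We use $\mathbb E_X$ for expectation over perturbations, $\mathbb E_W$ for expectation over all random weights, and $\mathbb E$ for both. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $\sigma$ and $K$ introduced below.

## 2 LEG OF A RANDOMIZED NETWORK

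Fix an image $x_0$ and let $X=x_0+Z$ with $Z\sim N(0,\Sigma)$. By Lemma 1 of Luo et al. (2021) and Gaussian integration by parts, the LEG of $f$ is

$$\gamma(f)=\Sigma^{-1}\mathbb E_X[(f(X)-f(x_0))Z]=\mathbb E_X\nabla f(X).\tag{1}$$

The second equality holds for locally Lipschitz functions with polynomially growing gradients, which covers every use below. We consider both of their perturbation schemes, and attach to each a matrix $B$ with which errors are measured.

- **Independent:** $\Sigma=\sigma^2I$ and $B=I$. Here LEG is also the population version of signed SmoothGrad.
- **Correlated:** $\Sigma=\sigma^2(D^TD+1_p1_p^T/p)$ and $B=D$.

**Definition 1** (Randomized network). *Let $h_{0,u}(x)\in\mathbb R^{m_0}$, $u\in V$, be fixed features. For $0\le\ell<d$, set*

$$H_{\ell,u}=\tfrac13\,(h_{\ell,u+a})_{a\in\{-1,0,1\}^2},\qquad h_{\ell+1,u}=\sqrt{2/m}\,(W_{\ell+1}H_{\ell,u})_+\in\mathbb R^m.\tag{2}$$

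*The logit is produced by a dense or a pooled head,*

$$N=\frac1{\sqrt p}\sum_u v_u\cdot h_{d,u}\qquad\text{or}\qquad N=\frac1p\sum_u v\cdot h_{d,u}.\tag{3}$$

*All entries of $W_\ell$, $v_u$ and $v$ are independent standard Gaussians. The score is $f=\varphi(N)$, where $|\varphi'|\le 1$ and $|\varphi''|\le1$.*

This is a convolutional network with shared weights, circular padding, zero biases and He initialization. The features $h_0$ represent the layers that have not been randomized. *Full randomization* means $h_{0,u}(x)=x_u$ and $\|x_0\|_\infty\le1$. A logistic $\varphi$ gives a class probability, and the identity gives the logit.

Before averaging, the covariance of the gradient carries no trace of the image. The following fact is in the spirit of Nie et al. (2018) and Hanin (2018).

**Lemma 1.** *Under full randomization with the dense head, for all $d,m$ and every $x$ with no zero pixel,*

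$$\mathbb E_W\nabla N(x)=0,\qquad \mathbb E_W[\nabla N(x)\nabla N(x)^T]=I/p.$$

Thus $\gamma(N)$ is an average of fields that each have the covariance of white noise.

## 3 THE ENERGY MAP

A wide random ReLU layer nearly preserves the length of a feature vector while making its direction less sensitive to the input. Convolution averages squared lengths over neighboring positions. This suggests comparing the network with a linear function of the local energies

$$\mathcal E_u(x)=\|h_{0,u}(x)\|^2,\qquad e_u=\mathbb E_X\mathcal E_u(X).$$

**Definition 2** (Energy map). *The mask is*

$$\Psi=\frac1{\sqrt p}\,P^d\!\left(\frac{\xi}{\sqrt{P^de}}\right)\ \ \text{(dense)},\qquad \Psi=\frac{\xi_*}{p}\,P^d\!\left(\frac1{\sqrt{P^de}}\right)\ \ \text{(pooled)},\tag{4}$$

*where $\xi\sim N(0,I_p)$ and $\xi_*\sim N(0,1)$. The energy model and the energy map are*

$$T(x)=\frac12\sum_u\Psi_u\mathcal E_u(x),\qquad\Gamma=\gamma(T).\tag{5}$$

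Under full randomization $T(x)=\frac12\sum_u\Psi_ux_u^2$, so (1) gives

$$\Gamma=x_0\odot\Psi.$$

## 4 THEORETICAL ANALYSIS

### 4.1 IMAGE RECOVERY

We require the retained layers to be local and nondegenerate.

**Assumption 1.** *For some $K\ge1$ and every $u$, the map $h_{0,u}$ is $K$-Lipschitz and depends only on pixels within distance $K$ of $u$. Moreover, $\|h_{0,u}(x_0)\|\le K$ and $e_u\ge1/K$.*

Under full randomization this holds for both schemes with $K=\max(1,\sigma^{-2})$. Define a scale $\nu$ and a relative error $\varepsilon$ as follows.

| Head | $\nu$ | $\varepsilon$ |
|---|---|---|
| dense | $1/d$ | $d^{-1/3}+d^2/m$ |
| pooled | $1/p$ | $(d^{-1/3}+d^2/m)\log d$ |

**Theorem 1.** *Suppose that Assumption 1 holds and $2\le d\le\min(m,p)$. For either head and either perturbation scheme, the Gaussian variables in (4) can be realized as functions of the random weights so that*

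$$\mathbb E_W\big\|B\big(\gamma(f)-\lambda\Gamma\big)\big\|^2\le C\,\varepsilon\,\nu,\qquad\lambda=\varphi'\big(\mathbb E_XN(X)\big).\tag{6}$$

*Furthermore, for all adjacent pixels $i,j$,*

$$\mathbb E\Psi_i^2\asymp\frac\nu p,\qquad\mathbb E(\Psi_i-\Psi_j)^2\le\frac Cd\cdot\frac\nu p.\tag{7}$$

The proof compares two rates. Under perturbation, the length of a feature vector at depth $d$ fluctuates with variance of order $1/d$. Its direction fluctuates too, because each convolution converts differences between neighboring lengths into angles. This adds $O(d^{-2})$ to the squared angle $\theta^2$ per layer, while the ReLU removes a multiple of $\theta^3$. The balance gives $\theta^2=O(d^{-4/3})$, which is negligible next to $1/d$. Only the lengths remain, and they measure local energy.

The theorem has three consequences.

1. **Independent perturbations recover the image.** Under full randomization, $\mathbb E\|\Gamma\|^2\asymp\nu\|x_0\|^2/p$. Hence $\varepsilon$ bounds the relative squared error whenever the mean squared intensity is bounded below. By (7), the mask varies only over distances of order $\sqrt d$ or more.

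2. **Correlated perturbations recover its edges.** On an edge $ij$,
$$(D\Gamma)_{ij}=\Psi_i(x_{0,i}-x_{0,j})+x_{0,j}(\Psi_i-\Psi_j).$$
The second terms have total expected energy $O(\nu/d)$. The edge map of LEG is therefore a masked edge map of the input, provided $\|Dx_0\|^2/p\gg\varepsilon$.

3. **Pooling removes the dependence on the weights.** For the pooled head, $\lambda\Gamma$ is a random scalar times a deterministic vector, whichever lower layers are retained.

### 4.2 THE LEG-TV ESTIMATOR

Let $\hat\gamma$ be the empirical version of the first expression in (1), based on $n$ independent perturbations. The LEG-TV estimate $\tilde\gamma$ solves

$$\min_g\|Dg\|_1\quad\text{s.t.}\quad\|D^{+T}\Sigma(\hat\gamma-g)\|_\infty\le L.\tag{8}$$

The program is invariant under adding a constant to $g$. We fix that constant by matching the mean of $\hat\gamma$.

**Corollary 1.** *Let $\varphi$ be logistic. Consider a sequence of instances of Theorem 1 with $\sigma,K$ fixed, $\varepsilon\to0$, and $\mathbb E\|B\Gamma\|^2/\nu$ bounded away from zero. Under full randomization, the last condition eventually holds if $\|Bx_0\|^2/p$ is bounded away from zero.*

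*(i) $\|B(\gamma(f)-\lambda\Gamma)\|/\|\lambda B\Gamma\|\to0$ in probability.*

*(ii) If $n\nu/p\to\infty$ and $L^2p/\nu\to0$, then (i) also holds with $\tilde\gamma$ in place of $\gamma(f)$.*

*(iii) For the correlated scheme, if $n\nu/p\to\infty$ and $L^2/\nu\to\infty$, then $\tilde\gamma$ is constant with probability tending to one.*

The consistency theorem of Luo et al. (2021) takes $L$ proportional to $n^{-1/2}$ for a given image size. With that tuning, case (ii) applies once $n$ is sufficiently large. Case (iii) shows that the same network can also yield a blank map. A blank estimate therefore does not establish that the estimand lacks image structure.

### 4.3 THE RATE OF COLLAPSE

The angular scale $d^{-2/3}$ used in the proof is exact in the following averaged sense. Let $X'$ be an independent copy of $X$, and let $\theta_{\ell,u}$ be the angle between $H_{\ell,u}(X)$ and $H_{\ell,u}(X')$.

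**Proposition 1.** *Consider full randomization with the independent scheme. There is an integer $M=M(\sigma)$ such that, as $d\to\infty$ with $m/d^2\to\infty$ and $p\ge Md$,*

$$\frac1d\sum_{\ell=d}^{Md-1}\operatorname{av}\mathbb E\big[\|H_\ell(X)\|\,\|H_\ell(X')\|\,\theta_\ell^3\big]\asymp d^{-2}.$$

The fully connected law $\theta\asymp1/d$ would give $d^{-3}$.

## 5 EXAMPLES

### 5.1 SANITY CHECKS

Take any $x_0\in\{-1,1\}^V$, full randomization, independent perturbations and the pooled head. Then $e\equiv1+\sigma^2$, so the mask is constant. Corollary 1 gives

$$\big|\cos\angle(\gamma(f),x_0)\big|\to1\quad\text{in probability as }\varepsilon\to0.$$

The saliency map is the input image up to a scalar, and two independently drawn networks give the same normalized map up to sign.

The number of pixels may grow arbitrarily fast here. By contrast, with a fully connected Gaussian first layer of width $m$, LEG lies in the row space of that layer. Its expected squared cosine with $x_0$ is then at most $m/p$.

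If trained lower layers are retained, the limit is $\frac12\sum_u\Psi_u\gamma(\mathcal E_u)$. It is the saliency of the energy of the retained features, and involves no learned class direction. This gives a quantitative form to the observation of Binder et al. (2023).

### 5.2 OCCLUSION-BASED SURROGATES

The effect is not specific to Gaussian noise. Suppose that $1/K\le|x_{0,i}|\le1$ and $X_i=x_{0,i}S_i$, where the $S_i$ are independent fair $\{0,1\}$ variables. Let $\beta_i=4\operatorname{Cov}_X(N,S_i)$ be the least-squares coefficients of the logit on these indicators. For full randomization with the dense head and $2\le d\le\min(m,p)$,

$$\mathbb E_W\big\|\beta-\tfrac12x_0^2\odot\Psi\big\|^2\le C\varepsilon/d,\qquad\text{while}\qquad\mathbb E\|x_0^2\odot\Psi\|^2\asymp1/d.$$

Pixelwise occlusion thus recovers the masked *squared* image. The proof is at the end of Appendix A.3.

## 6 DISCUSSION

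The image appears in these maps because LEG describes the model correctly. Near a given input, a deep random convolutional network measures local energy, and the gradient of energy is the input. Visible image structure after randomization is therefore not by itself evidence that a method ignores the model. We make no claim about how similar the randomized map is to that of a particular trained network.

The constants have not been optimized, so the theorem does not predict the size of the effect for VGG-19. The randomized layers contain no normalization, skip connections or downsampling. For correlated perturbations we control the edge map but not the lowest frequencies. We also do not know whether the error in (6) or the width requirement is optimal, since Proposition 1 concerns only the angles.

# A APPENDIX

Put $\delta=d^{-4/3}+d/m$. Then $\varepsilon\nu=\delta$ for the dense head and $\varepsilon\nu=\delta d\log d/p$ for the pooled head. Write

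$$q_{\ell,u}=\|h_{\ell,u}\|^2,\qquad Q_\ell=P^\ell\mathcal E,\qquad\bar Q_\ell=P^\ell e,\qquad\tilde Q_\ell=Q_\ell-\bar Q_\ell.$$

Primes denote the same quantities for a second feature map $h'_0$ passed through the same weights. The hypotheses of Theorem 1 are in force in A.1–A.4.

## A.1 PRELIMINARY ESTIMATES

**Lemma 2.** *Let $0\le\ell\le p$, $t=\ell+1$, $\pi_u=P^\ell(u,\cdot)$ and $|u-w|\le2$. Then*

$$\|\pi_u\|^2\asymp\frac1t,\qquad\|\pi_u-\pi_w\|^2\le\frac C{t^2},\qquad\|\pi_u-\pi_w\|_1\le\frac C{\sqrt t},\qquad\sum_{|i-u|\ge R}\pi_u(i)\le4e^{-R^2/(2t)}.$$

*Proof.* The two coordinates of the walk are independent, with steps uniform on $\{-1,0,1\}$. The last bound is Hoeffding's inequality. It places half the mass on $Ct$ sites, so $\|\pi_u\|^2\ge c/t$.

At frequency $\omega\in(-\pi,\pi]^2$, the eigenvalue of $P$ is $\prod_j(1+2\cos\omega_j)/3$, whose modulus is at most $e^{-c\|\omega\|^2}$. Over the $p$ frequencies,

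$$p^{-1}\sum_\omega e^{-ct\|\omega\|^2}\le C(1/t+1/p)\le C/t.$$

Parseval's identity gives the first upper bound. Taking a difference inserts a factor at most $C\|\omega\|^2$, which gains another $1/t$.

On $\mathbb Z$, the law of one coordinate is unimodal with maximum at most $C/\sqrt t$. Its $\ell_1$ distance from a unit shift is twice that maximum. Taking products and projecting to $V$ gives the third bound. ∎

Represent the perturbation as $X=x_0+\sigma B^T\eta+\sigma\eta_0b$, with $(\eta,\eta_0)$ standard Gaussian. Here $b=0$ for the independent scheme and $b=1_p/\sqrt p$ for the correlated one. Let $G^\circ$ be the average of $G(X)$ over $\eta_0$.

**Lemma 3.** *(a) $\|B\gamma(G)\|^2\le\sigma^{-2}\operatorname{Var}_X(G^\circ)\le\sigma^{-2}\mathbb E_XG(X)^2$.*

*(b) $\mathbb E\mathcal E_u^2\le C$, and $\big\|\sum_ua_u(\mathcal E_u-e_u)\big\|_{L^4}\le C\|a\|$ for every $a\in\mathbb R^V$.*

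*Proof.* Integration by parts gives $\mathbb E_X[G^\circ\eta]=\sigma B\gamma(G)$. The coordinates of $\eta$ are centered and orthonormal, so Bessel's inequality gives (a).

The first claim in (b) follows from Assumption 1 and $\Sigma\preceq8\sigma^2I$. For $G=\sum_u a_u\mathcal E_u$, locality gives $\|\nabla G\|^2\le C\sum_u a_u^2\mathcal E_u$. The Gaussian Poincaré inequality in $L^4$ (Pisier, 1986) states that

$$\|G-\mathbb EG\|_{L^4}\le C\lambda_{\max}(\Sigma)^{1/2}\,(\mathbb E\|\nabla G\|^4)^{1/4}.$$

Minkowski's inequality completes the proof. ∎

Lemmas 2 and 3 imply that, for $\ell\le d$, $t=\ell+1$ and $|u-w|\le2$,

$$\frac1K\le\bar Q_{\ell,u}\le C,\quad|\bar Q_{\ell,u}-\bar Q_{\ell,w}|\le\frac C{\sqrt t},\quad\|\tilde Q_{\ell,u}\|_{L^4}\le\frac C{\sqrt t},\quad\|\tilde Q_{\ell,u}-\tilde Q_{\ell,w}\|_{L^2}\le\frac Ct.\tag{9}$$

We also use the arc-cosine formula of Cho & Saul (2009). If one layer maps fixed patches $H,H'$ at angle $\theta$ to $h,h'$, then

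$$\mathbb E[h\cdot h']=H\cdot H'+\frac1\pi\|H\|\|H'\|(\sin\theta-\theta\cos\theta).\tag{10}$$

On $[0,\pi]$ we have $\sin\theta-\theta\cos\theta\asymp\theta^3\asymp(1-\cos\theta)^{3/2}$.

The next lemma adapts the norm calculation of Hanin & Rolnick (2018).

**Lemma 4.** *For fixed $h_0,h_0'$, every site $u$ and every $\ell\le d$:*

*(a) $\mathbb E_Wq_{\ell,u}=Q_{\ell,u}$, $\ \mathbb E_W(q_{\ell,u}-Q_{\ell,u})^2\le C\frac dmQ_{\ell,u}^2$, and $\ \mathbb E_W(\sqrt{q_{\ell,u}}-\sqrt{Q_{\ell,u}})^2\le C\frac dmQ_{\ell,u}$.*

*(b) $(1-C\frac dm)\sqrt{Q_{\ell,u}Q'_{\ell,u}}\le\mathbb E_W\sqrt{q_{\ell,u}q'_{\ell,u}}\le\sqrt{Q_{\ell,u}Q'_{\ell,u}}$.*

*(c) $\big(\mathbb E_W\|h_{d,u}-h'_{d,u}\|^4\big)^{1/2}\le C\sum_wP^d(u,w)\|h_{0,w}-h'_{0,w}\|^2$.*

*Proof.* Given the earlier layers, $q_{\ell+1,u}$ has mean $(Pq_\ell)_u$ and second moment $(1+5/m)(Pq_\ell)_u^2$. By induction and Minkowski's inequality, $\mathbb E_Wq_{\ell,u}=Q_{\ell,u}$ and $\mathbb E_Wq_{\ell,u}^2\le(1+5/m)^\ell Q_{\ell,u}^2$. No independence between sites is needed. Since $d\le m$ and $(\sqrt q-\sqrt Q)^2\le(q-Q)^2/Q$, this proves (a). If $Q=0$, then $q=0$ almost surely and both (a) and (b) are trivial.

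For (b), put $U=\sqrt{q/Q}$ and $U'=\sqrt{q'/Q'}$. Both have second moment one, so $\mathbb E_WUU'=1-\frac12\mathbb E_W(U-U')^2$. Now apply (a).

For (c), let $\Delta_{\ell,u}=\|h_{\ell,u}-h'_{\ell,u}\|^2$. Given the earlier layers, $\Delta_{\ell+1,u}$ is an average of $m$ independent terms. Each has mean at most $(P\Delta_\ell)_u$ by (10). Each has second moment at most $12(P\Delta_\ell)_u^2$, because the ReLU is 1-Lipschitz. Iterate with Minkowski's inequality and use $(1+12/m)^{d/2}\le e^6$. ∎

## A.2 COLLAPSE OF THE FEATURE DIRECTIONS

Let $\hat h_u(x)=h_{d,u}(x)/\|h_{d,u}(x)\|$, using a fixed unit vector when the denominator vanishes. If $h_0$ is replaced by the same unit vector at every site, the output does not depend on the site. Denote its direction by $\hat h_*$.

**Lemma 5.** *For independent copies $X,X'$,*

$$\operatorname{av}\mathbb E\|\hat h(X)-\hat h(X')\|^2\le C\delta,\qquad\operatorname{av}\mathbb E\|\hat h(X)-\hat h_*\|^2\le C(d^{-2/3}+d/m).$$

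*Proof.* Take $h_0=h_0(X)$. For the first claim, take $h_0'=h_0(X')$ and $\alpha=2$. For the second, take $h_0'$ to be the constant unit vector and $\alpha=1$, so that $Q'=1$ and $\tilde Q'=0$. Define

$$\rho_\ell=\operatorname{av}\mathbb E\sqrt{Q_\ell Q'_\ell},\qquad k_\ell=\operatorname{av}\mathbb E[h_\ell\cdot h'_\ell],\qquad y_\ell=\rho_\ell-k_\ell.$$

By Lemma 4(b), $0\le y_\ell\le C$.

*Step 1: the angle created by convolution.* We claim that, for $\ell<d$ and $t=\ell+1$,

$$\rho_{\ell+1}-\rho_\ell\le Ct^{-\alpha}.\tag{11}$$

Drop the index $\ell$. Since $P$ preserves spatial averages, the left side is $\operatorname{av}\mathbb EJ$, where

$$J=\sqrt{(PQ)(PQ')}-P\sqrt{QQ'}.$$

Fix a site, and let $i,j$ range over its $3\times3$ neighborhood. Let $Y$ be the largest of the numbers $|\tilde Q_i|$ and $|\tilde Q_i'|$. If $Y>1/(2K)$, then $J\le C+Y\le CY^4$. By (9), this event contributes at most $Ct^{-2}$ to $\mathbb EJ$.

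If $Y\le1/(2K)$, all $Q_i,Q_i'$ lie in $[1/(2K),C]$. Apply Lagrange's identity

$$\|s\|^2\|s'\|^2-(s\cdot s')^2=\sum_{i<j}(s_is_j'-s_js_i')^2$$

to $s_i=\sqrt{Q_i}/3$ and $s_i'=\sqrt{Q_i'}/3$. Since $J=\|s\|\|s'\|-s\cdot s'$, we get

$$J\le C\sum_{i,j}(Q_iQ_j'-Q_jQ_i')^2.$$

Write $\nabla Q=Q_j-Q_i$. When $\alpha=1$, each summand is $(\nabla Q)^2$, which has expectation at most $C/t$ by (9). When $\alpha=2$, the two inputs have the same mean energies, so

$$Q_iQ_j'-Q_jQ_i'=Q_i(\nabla\tilde Q'-\nabla\tilde Q)+(\tilde Q_i-\tilde Q_i')(\nabla\bar Q+\nabla\tilde Q).$$

On the present event, the modulus of this expression is at most

$$C\big(|\nabla\tilde Q|+|\nabla\tilde Q'|\big)+Ct^{-1/2}|\tilde Q_i-\tilde Q_i'|.$$

Its second moment is at most $Ct^{-2}$ by (9). This proves (11).

*Step 2: the angle removed by the ReLU.* Let

$$A_\ell=\operatorname{av}\mathbb E\big[\|H_\ell\|\|H_\ell'\|-H_\ell\cdot H_\ell'\big].$$

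We have $\operatorname{av}\mathbb E[H_\ell\cdot H_\ell']=k_\ell$. Also $\|H_\ell\|\|H_\ell'\|\ge P\sqrt{q_\ell q_\ell'}$ by Cauchy–Schwarz. Lemma 4(b) therefore gives

$$A_\ell\ge z_\ell:=(y_\ell-C_0d/m)_+$$

for a suitable constant $C_0$. By (10), Hölder's inequality and $\operatorname{av}\mathbb E\|H_\ell\|\|H_\ell'\|\le C$,

$$k_{\ell+1}-k_\ell\ge c\,\operatorname{av}\mathbb E\big[\|H_\ell\|\|H_\ell'\|(1-\cos\theta_\ell)^{3/2}\big]\ge cA_\ell^{3/2}.$$

Together with (11), this gives constants $c_1,C_1$ such that $0\le z_\ell\le C_1$ and

$$z_{\ell+1}\le z_\ell-c_1z_\ell^{3/2}+C_1(\ell+1)^{-\alpha}.\tag{12}$$

Here $c_1$ is taken small enough that $z-c_1z^{3/2}$ is increasing on $[0,3C_1]$.

*Step 3: solving the recursion.* Let $b_\ell=A(\ell+1)^{-2\alpha/3}$, where $A\ge C_1$ and $c_1A^{3/2}\ge C_1+2A$. We prove $z_\ell\le b_\ell$ by induction. This holds at $\ell=0$, and the induction step is trivial if $b_{\ell+1}\ge C_1$. Otherwise $b_\ell\le3C_1$, and (12) gives

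$$z_{\ell+1}\le b_\ell-2A(\ell+1)^{-\alpha}\le b_{\ell+1}.$$

The last inequality follows from the mean value theorem and $2\alpha/3+1\ge\alpha$. Hence

$$y_d\le C(d^{-2\alpha/3}+d/m).\tag{13}$$

*Step 4: normalization.* By Lemma 4(b),

$$\operatorname{av}\mathbb E\Big[\sqrt{q_dq_d'}\,\|\hat h-\hat h'\|^2\Big]\le2y_d.$$

By (9), Lemma 4(a) and Markov's inequality, each of $q_{d,u}$ and $q'_{d,u}$ falls below $1/(2K)$ with probability at most $C(d^{-2}+d/m)$. Since $\|\hat h-\hat h'\|^2\le4$, both claims follow from (13). ∎

## A.3 PROOF OF THEOREM 1

*Step 1: freezing the directions.* By Lemma 5 and Markov's inequality applied to $X'$, there is a deterministic image $x'$ with

$$\operatorname{av}\mathbb E\|\hat h(X)-\hat h(x')\|^2\le C\delta,\qquad\operatorname{av}\mathbb E_W\|\hat h(x')-\hat h_*\|^2\le C(d^{-2/3}+d/m).\tag{14}$$

From now on $q,Q,\bar Q,\tilde Q$ refer to depth $d$. Define

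$$\Lambda_u=\frac{Q_u+\bar Q_u}{2\sqrt{\bar Q_u}},\qquad r_u(X)=h_{d,u}(X)-\Lambda_u(X)\,\hat h_u(x').$$

The quantity $\Lambda_u$ is the linearization of $\sqrt{Q_u}$, and

$$0\le\Lambda_u-\sqrt{Q_u}=\frac{(\sqrt{Q_u}-\sqrt{\bar Q_u})^2}{2\sqrt{\bar Q_u}}\le C\tilde Q_u^2.\tag{15}$$

The triangle inequality gives

$$\|r_u\|\le|\sqrt{q_u}-\sqrt{Q_u}|+\sqrt{Q_u}\,\|\hat h_u(X)-\hat h_u(x')\|+C\tilde Q_u^2.$$

Distinguishing the cases $Q_u\le2\bar Q_u$ and $Q_u>2\bar Q_u$, the square of the middle term is at most $C\|\hat h_u(X)-\hat h_u(x')\|^2+C\tilde Q_u^4$. Lemma 4(a), (9) and (14) now yield

$$\operatorname{av}\mathbb E\|r\|^2\le C\delta.\tag{16}$$

The vectors $r_u$ do not depend on the head. In the next two steps we prove

$$\mathbb E_W\operatorname{Var}_X\big((N-T)^\circ\big)\le C\varepsilon\nu.\tag{17}$$

*Step 2: the dense head.* Put $\xi_u=v_u\cdot\hat h_u(x')$. These are independent standard Gaussians. By symmetry of $P$, the sum $p^{-1/2}\sum_u\xi_u\Lambda_u$ equals $T$ plus a term that does not depend on $X$. Therefore

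$$\mathbb E_W\operatorname{Var}_X(N-T)\le\mathbb E\Big(p^{-1/2}\sum_uv_u\cdot r_u\Big)^2=\operatorname{av}\mathbb E\|r\|^2\le C\delta,\tag{18}$$

which implies (17).

*Step 3: the pooled head.* Put $\xi_*=v\cdot\hat h_*$, $\ \zeta_u=v\cdot(\hat h_u(x')-\hat h_*)$ and $R_u=v\cdot r_u$. Up to a term that does not depend on $X$,

$$N-T=\frac1{2p}\sum_w\big[P^d(\zeta/\sqrt{\bar Q})\big]_w\,\mathcal E_w+\frac1p\sum_uR_u.$$

By Lemma 3(b) and (14), the expected variance of the first sum is at most

$$Cp^{-2}\,\mathbb E\|\zeta\|^2\le C(d^{-2/3}+d/m)/p\le C\varepsilon\nu.$$

For the second sum we show that distant remainders are almost uncorrelated. Apply Lemma 4(c) to difference quotients in pixel $i$, and use Fatou's lemma. Together with direct differentiation of $\Lambda_u$ and Lemma 2, this gives

$$\mathbb E(\partial_iR_u)^2=\mathbb E\|\partial_ir_u\|^2\le C\sum_{|w-i|\le K}P^d(u,w)\le Ce^{-c|u-i|^2/d}.\tag{19}$$

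Let $F,G$ be square-integrable functions of a standard Gaussian vector $\eta$, with square-integrable gradients. The covariance identity (Houdré et al., 1998) states that

$$\operatorname{Cov}(F,G)=\int_0^1\mathbb E\big[\nabla F(\eta)\cdot\nabla G(s\eta+\sqrt{1-s^2}\,\eta')\big]\,ds,$$

where $\eta'$ is an independent copy. In particular, $|\operatorname{Cov}(F,G)|\le\sum_j\|\partial_jF\|_{L^2}\|\partial_jG\|_{L^2}$.

Apply this to $R_u^\circ$ and $R_w^\circ$, and then use Cauchy–Schwarz over the weights. Each coordinate of $\eta$ moves at most two adjacent pixels, and each pixel is moved by at most four coordinates. Hence (19) gives

$$\big|\mathbb E_W\operatorname{Cov}_X(R_u^\circ,R_w^\circ)\big|\le C\sum_ie^{-c(|u-i|^2+|w-i|^2)/d}\le Cd\,e^{-c|u-w|^2/d}.$$

For a large enough constant $C_2$, the pairs with $|u-w|^2>C_2d\log d$ contribute at most $Cp/d$ in total. Each site belongs to at most $Cd\log d$ of the remaining pairs. For these, bound the expected covariance by $\frac12(\mathbb E\|r_u\|^2+\mathbb E\|r_w\|^2)$ and use (16). We obtain

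$$\mathbb E_W\operatorname{Var}_X\Big(\frac1p\sum_uR_u^\circ\Big)\le\frac Cp\Big(\delta d\log d+\frac1d\Big)\le C\varepsilon\nu.$$

This proves (17) for the pooled head.

*Step 4: the mask.* For the dense head,

$$\mathbb E\Psi_i^2=p^{-1}\sum_uP^d(i,u)^2/\bar Q_u,$$

and $\mathbb E(\Psi_i-\Psi_j)^2$ has the analogous expression. Thus (7) follows from the two Euclidean estimates in Lemma 2. For the pooled head, it follows from $\bar Q\asymp1$ and the $\ell_1$ estimate. Since $\Psi$ is a centered Gaussian vector, we also have $\mathbb E\|\Psi\|^4\le3(\mathbb E\|\Psi\|^2)^2\le C\nu^2$.

*Step 5: the output nonlinearity.* Let $\bar N=\mathbb E_XN$ and write $N-\bar N=t_1+t_2$, where

$$t_1=(T^\circ-\mathbb E_XT)+(N-N^\circ),\qquad t_2=(N-T)^\circ-\mathbb E_X(N-T).$$

By (17), $\mathbb Et_2^2\le C\varepsilon\nu$. By Lemma 3(b) and Step 4, $\mathbb E(T^\circ-\mathbb E_XT)^4\le C\nu^2$.

To bound $N-N^\circ$, obtain $X''$ from $X$ by replacing $\eta_0$ with an independent copy $\eta_0''$. Each pixel changes by at most $\sigma|\eta_0-\eta_0''|/\sqrt p$. Conditionally on everything except the head, $N(X)-N(X'')$ is centered Gaussian. For either head its variance is at most $\operatorname{av}\|h_d(X)-h_d(X'')\|^2$. Jensen's inequality and Lemma 4(c) give

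$$\mathbb E(N-N^\circ)^4\le C/p^2\le C\nu^2.$$

Hence $\mathbb Et_1^4\le C\nu^2\le C\varepsilon\nu$.

The function $\psi(t)=\varphi(\bar N+t)-\varphi(\bar N)-\lambda t$ is 2-Lipschitz and satisfies $|\psi(t)|\le t^2/2$. So $|\psi(N-\bar N)|\le t_1^2/2+2|t_2|$, and $\mathbb E\,\psi(N-\bar N)^2\le C\varepsilon\nu$. By linearity of LEG,

$$\gamma(f)-\lambda\Gamma=\lambda\,\gamma(N-T)+\gamma\big(\psi(N-\bar N)\big).$$

Apply Lemma 3(a) to both terms, using (17) and $|\lambda|\le1$. This proves (6). ∎

*Proof of the claim in Section 5.2.* The derivation of (18) used the law of $X$ only through $e_u\asymp1$ and Lemma 3(b). Both hold for the occlusion model, the latter by expanding the fourth power of a sum of independent, centered, bounded variables. In that model $T=\frac12\sum_i\Psi_ix_{0,i}^2S_i$. Bessel's inequality gives

$$\big\|\beta-\tfrac12x_0^2\odot\Psi\big\|^2\le4\operatorname{Var}_X(N-T),$$

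and the claim follows from (18) and Step 4. ∎

## A.4 PROOF OF COROLLARY 1

Under full randomization, (7) and the expression for $D\Gamma$ in Section 4.1 give

$$\mathbb E\|B\Gamma\|^2\ge c\nu\|Bx_0\|^2/p-C\nu/d.$$

This justifies the stated sufficient condition.

Since $B\Gamma$ is centered Gaussian, $U=\|B\Gamma\|^2/\mathbb E\|B\Gamma\|^2$ is a convex combination of independent $\chi^2_1$ variables. Thus $\mathbb Ee^{-sU}\le(1+2s)^{-1/2}$, and taking $s=1/(2t)$ gives $\mathbb P(U\le t)\le2\sqrt t$. Also $\mathbb E\bar N^2\le C$, so $1/\lambda$ is bounded in probability. It follows that $\sqrt\nu/\|\lambda B\Gamma\|$ is bounded in probability, and (6) proves (i).

Since $0\le f\le1$ and $\sigma^2B^TB\preceq\Sigma$,

$$\mathbb E\|B(\hat\gamma-\gamma(f))\|^2\le\frac{\mathbb E[Z^T\Sigma^{-1}Z]}{n\sigma^2}=\frac p{n\sigma^2}.$$

For the correlated scheme, $D^{+T}\Sigma=\sigma^2D$. For the independent scheme, $D^TD^{+T}$ is the projection onto vectors with mean zero. The matrix $D$ has at most $2p$ rows and operator norm at most $\sqrt8$. In both cases, feasibility in (8) therefore implies

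$$\|B(\tilde\gamma-\hat\gamma)\|\le4\sqrt p\,L/\sigma^2.$$

Under the conditions of (ii), both errors are $o_P(\sqrt\nu)$. This proves (ii).

Lemma 3 and (7) give $\mathbb E\|B\Gamma\|^2\le C\nu$. Under the conditions of (iii), it follows that

$$\sigma^2\|D\hat\gamma\|_\infty\le\sigma^2\|D\hat\gamma\|=O_P(\sqrt\nu)=o_P(L).$$

Constants are then feasible with probability tending to one, and they are the only vectors with zero objective. ∎

## A.5 PROOFS OF LEMMA 1 AND PROPOSITION 1

*Proof of Lemma 1.* Almost surely, each $h_{\ell,u}$ is linear near $x$, and is either nonzero at $x$ or identically zero near $x$. This follows by induction, because a nonzero patch almost surely has no zero preactivation.

Fix a direction $a$, and let $\dot h$ and $\dot H$ denote derivatives in that direction. Condition on the earlier layers. If $H_{\ell,u}\ne0$, the symmetry $g\mapsto-g$ of a Gaussian row gives

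$$\mathbb E\|\dot h_{\ell+1,u}\|^2=2\,\mathbb E\big[\mathbf 1\{g\cdot H_{\ell,u}>0\}(g\cdot\dot H_{\ell,u})^2\big]=\|\dot H_{\ell,u}\|^2.$$

If $H_{\ell,u}=0$, both sides vanish. Thus $\operatorname{av}\mathbb E_W\|\dot h_\ell\|^2$ does not depend on $\ell$, and

$$\mathbb E_W(a\cdot\nabla N)^2=\operatorname{av}\mathbb E_W\|\dot h_d\|^2=\|a\|^2/p.$$

The mean is zero because the head is centered. ∎

*Proof of Proposition 1.* Use the notation of Lemma 5 with $\alpha=2$, for a network of depth $Md$. By (10), the sum in the proposition is comparable to $k_{Md}-k_d$. By (13),

$$k_{Md}-k_d=\rho_{Md}-\rho_d+y_d-y_{Md}=\rho_{Md}-\rho_d+o(1/d).$$

Independence of $X$ and $X'$ gives $\rho_\ell=\operatorname{av}e-\operatorname{av}\operatorname{Var}\sqrt{Q_\ell}$. The pixels are independent and $\operatorname{Var}(X_i^2)\asymp1$, so Lemma 2 gives $\operatorname{Var}Q_{\ell,u}\asymp1/\ell$.

By (9) and (15) at depth $\ell$, the variable $\sqrt{Q_{\ell,u}}$ differs from its linearization by $O(1/\ell)$ in $L^2$. Hence $\operatorname{Var}\sqrt{Q_{\ell,u}}\asymp1/\ell$ for large $\ell\le p$. For a sufficiently large constant $M$, this gives $\rho_{Md}-\rho_d\asymp1/d$. Dividing by $d$ completes the proof. ∎
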